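# Order-Optimal Actor-Critic with a Neural Critic of Polylogarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Actor-Critic with Data Drop (NAC-DD) finds an $\epsilon$-optimal policy from $\tilde{\mathcal O}(\epsilon^{-2})$ Markovian samples. Its guarantee requires a critic of width $\epsilon^{-4}$, so its running time is far from optimal. We ask how narrow the critic can be, and how much more data can be dropped, at the same sample complexity. For features of fixed dimension $n$ and a one-hidden-layer critic with an analytic activation, polylogarithmically many neurons and retained transitions suffice. Our algorithm uses width $\mathcal O(\log^{4n+6}(1/\epsilon))$, polylogarithmic memory, and $\tilde{\mathcal O}(\epsilon^{-2})$ samples and arithmetic operations. It assumes neither ergodicity nor an eigenvalue bound on the critic's features. The best earlier width for neural temporal difference learning on general state spaces is $\tilde{\mathcal O}(\epsilon^{-2})$. We also prove that an $\epsilon$-accurate critic needs width $\log^{n-o(1)}(1/\epsilon)$ with Sigmoid or GeLU, and polynomial width with ELU. These three activations, which existing analyses treat alike, are therefore exponentially separated.

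## 1 INTRODUCTION

Actor-critic methods improve a policy using a learned estimate of its action-value function. This estimate is usually a neural network trained by temporal difference (TD) learning. Ganesh et al. [2025] gave an order-optimal sample complexity for such methods with NAC-DD, which discards most of a trajectory so that the remaining transitions are nearly independent.

Their error bound contains a term $m^{-1/4}$, where $m$ is the width of the critic. The term comes from replacing the network by its linearization. Accuracy $\epsilon$ thus requires $m\ge\epsilon^{-4}$, and about $\epsilon^{-2}$ retained transitions must pass through this network. Even with one hidden layer, the cost is about $\epsilon^{-6}$ operations. We study the following question:

*How small can the critic and its retained data be in a sample-optimal neural actor-critic? Can they be so small that the running time is order-optimal too?*

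We show that both can be polylogarithmic in $1/\epsilon$, using an algorithm we call Natural Actor-Critic with Moment-preserving Drop (NAC-MD). At this width the usual bound on the linearization error is far larger than $\epsilon$, so the proof must show that TD corrects that error.

### 1.1 RELATED WORKS

**Table 1:** Requirements for an $\epsilon$-optimal policy, up to approximation errors. The exponents of our logarithms grow linearly with the feature dimension $n$, so the earlier bounds remain preferable for large $n$.

| Reference | Multi-layer critic | Continuous states with no critic eigenvalue bound | Samples | Critic width | Transitions the critic trains on |
|---|---|---|---|---|---|
| Cayci et al. [2024] | ✗ | ✓ | $\tilde{\mathcal O}(\epsilon^{-6})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\mathrm{poly}(1/\epsilon)$ |
| Ganesh et al. [2025] | ✓ | ✗ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
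| Naskar and Aggarwal [2026], average reward | ✓ | ✗ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| This work | ✗ | ✓ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\mathrm{polylog}(1/\epsilon)$ | $\mathrm{polylog}(1/\epsilon)$ |

**Neural Policy Evaluation:** Cai et al. [2019] analyzed neural TD by linearization. Cayci et al. [2023] reduced the width needed for $L^2$ error $\epsilon$ to $\tilde{\mathcal O}(\epsilon^{-2})$, using $\mathcal O(\epsilon^{-4})$ samples. The bounds for smooth multi-layer critics also contain a negative power of $m$ [Tian et al., 2023, Ke et al., 2024]. One can force linearity by multiplying the output by a diverging factor [Chizat et al., 2019]. We keep the usual $m^{-1/2}$ scale.

**Narrow Networks:** Few analytic neurons approximate analytic functions well [Mhaskar, 1996], and few random features suffice under fast spectral decay [Bach, 2017]. These results do not concern training the hidden weights. Ji and Telgarsky [2020] train networks of polylogarithmic width for classification, where a margin absorbs a constant linearization error. For regression, Nguyen and Mücke [2023] bound the movement of the weights logarithmically, at polynomial width.

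**Data Selection:** Periodic data drop was analyzed by Nagaraj et al. [2020]. Subsampled buffers appear in Kong et al. [2021], Lazic et al. [2021] and Panahi et al. [2026]. Our drop rule is Carathéodory recombination, a known tool in cubature and least squares [Litterer and Lyons, 2012, Maalouf et al., 2019]. We show that one recombined sample serves for the entire nonlinear training run.

### 1.2 MAIN CONTRIBUTIONS AND CHALLENGES

Theorem 1 gives the sample, time, width and memory bounds. Theorem 2 shows that the exponent of the logarithm must grow linearly with $n$, and that a Lipschitz derivative cannot replace analyticity.

The main difficulty is that TD descends no loss. A lower bound on the tangent kernel does not make it converge, and it can diverge for analytic nonlinear models [Tsitsiklis and Van Roy, 1997]. Moreover, accuracy $\epsilon$ involves kernel eigenvalues of order $\epsilon^2$, while a narrow network's kernel may move by an inverse power of $\log(1/\epsilon)$. We address this in two steps.

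First, all the tangent spaces near initialization coincide up to an exponentially small error, with a change of coordinates close to the identity (Lemma 3). The critic's error can therefore be written in the *current* tangent features and carried along as the weights move. This property resembles range invariance in nonlinear inverse problems [Kaltenbacher et al., 2008]. We prove it with polynomial norming sets [Jetter et al., 1999].

Second, the changes of coordinates accumulate with the *length* of the training path. We show that the semi-gradient decays like $1/t$, so this length is logarithmic in the number of steps. The proof adapts the classical time-weighted energy estimate for parabolic equations. Each of the two steps relies on the other, and a single potential controls both (Lemma 5).

For the actor, we show that the curvature of the objective is bounded by the optimality gap, up to logarithms. Normalized steps then need only polylogarithmically many epochs. Mei et al. [2021] used normalization in this way for tabular softmax policies.

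## 2 SETUP

Consider a discounted MDP $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ with general state and action spaces, rewards in $[0,1]$, initial distribution $\rho$ and $\gamma\in(0,1)$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. Let $J(\theta)$ be the expected discounted return, $J^*$ its supremum over all policies, and $\Gamma(\theta)=J^*-J(\theta)$. We take the optimal value functions $V^*,Q^*$ to be measurable.

Let $\nu_\theta$ be the normalized discounted state-action occupancy, and let $\|\cdot\|_\theta$ be the norm of $L^2(\nu_\theta)$. The Fisher matrix and the natural policy gradient (NPG) direction are

$$F(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^\top],\qquad \omega^*_\theta=F(\theta)^{-1}\mathbb E_{\nu_\theta}[Q^{\pi_\theta}\psi_\theta]=(1-\gamma)F(\theta)^{-1}\nabla J(\theta).$$

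An *ideal transition* has $(s,a)\sim\nu_\theta$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi_\theta(\cdot|s')$. Since $\nu_\theta$ dominates $\gamma$ times the law of $(s',a')$,

$$\gamma\,\mathbb E[f(s',a')^2]\le\|f\|_\theta^2. \tag{1}$$

We sample from the restart kernel $\widetilde P=\gamma P+(1-\gamma)\rho$, which NAC-DD uses in its NPG phase. Each step draws $a,s',a'$ from the current state $s$. The chain then continues from $s'$ with probability $\gamma$ and restarts from $\rho$ otherwise. From any start, the state after $M$ steps is within $\gamma^M$ of the discounted occupancy in total variation.

A fixed feature map gives $x=\phi(s,a)\in\mathbb R^n$ with $\|x\|\le1$. We write $x'=\phi(s',a')$ and identify a function $f$ of $x$ with $f\circ\phi$. The norm $\|f\|_\infty$ is taken over the unit ball.

## 3 NATURAL ACTOR-CRITIC WITH MOMENT-PRESERVING DROP (NAC-MD)

The critic is

$$Q(x;\zeta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\sigma(w_j^\top x),\qquad \zeta=(w_1;\dots;w_m), \tag{2}$$

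with fixed signs $b_j$ and even $m$. This is the standard tangent-kernel scale; Equation (8) of Ganesh et al. [2025] displays one further factor $m^{-1/2}$.

Fix any $B\ge1$ and let $\Omega=\{w:\|w\|\le B\}$. The first $m/2$ initial weights are independent standard Gaussians conditioned on $\Omega$. The other half are copies with opposite signs $b_j$, as in Cayci et al. [2023], so that $Q(\cdot;\zeta_0)=0$.

**Assumption 1.** The activation $\sigma$ is real-analytic on $\mathbb R$.

Sigmoid, GeLU, tanh and softplus qualify. Let $L_1\ge1$ bound $|\sigma'|$ on $[-2B,2B]$. For $R\ge1$, define

$$\mathcal F_R=\Big\{x\mapsto\int_\Omega\sigma'(w^\top x)\,x^\top\upsilon(dw)\ :\ \upsilon\text{ is an }\mathbb R^n\text{-valued measure of total variation at most }R\Big\}. \tag{3}$$

This class does not depend on $m$.

### 3.1 ALGORITHMIC DESCRIPTION

**Periodic drop.** To *record* a transition, we discard $M$ steps of the chain and take the next one.

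**Moment-preserving drop.** For $z=(x,r,x')$, let $\Psi(z)$ list two groups of terms:

- all monomials in $(x,x')$ of degree at most $2q+2$;
- $r$ times each monomial in $x$ of degree at most $q+1$.

Its length is $N_0=\mathcal O(q^{2n})$. Each of $N$ recorded transitions enters a buffer with weight $1/N$. Whenever the buffer holds $N_0+1$ points, we find $u\ne0$ with $\sum_iu_i\Psi(z_i)=0$. One coordinate of $\Psi$ is constant, so some $u_i$ is positive. We subtract from the weights the largest multiple of $u$ that leaves them nonnegative, and drop the points whose weight becomes zero.

The final buffer has at most $N_0$ points. Its weighted average $\widehat{\mathbb E}$ agrees on $\Psi$ with the average over all $N$ transitions. The rule never evaluates the critic.

**Critic update.** We use the TD(0) semi-gradient on the buffer, without projection:

$$\Delta_t=Q(x;\zeta_t)-r-\gamma Q(x';\zeta_t),\qquad g_t=\widehat{\mathbb E}[\Delta_t\nabla_\zeta Q(x;\zeta_t)],\qquad \zeta_{t+1}=\zeta_t-\beta g_t. \tag{4}$$

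**Algorithm 1 (NAC-MD).** The inputs are $\theta_0,\zeta_0$, step sizes $\alpha,\beta$, and integers $K,N,H,M,q$. For $k=0,\dots,K-1$:

1. *Critic phase.* Record $N$ transitions under $\pi_{\theta_k}$ into an empty buffer. Starting from $\zeta_0$, run $H$ steps of (4) to obtain $\zeta_H^k$.
2. *NPG phase.* Record $N$ more transitions. Let $\widehat F$ and $\widehat y$ be the averages of $\psi_{\theta_k}\psi_{\theta_k}^\top$ and $Q(x;\zeta_H^k)\psi_{\theta_k}$ over them. Set $\omega_k=\widehat F^\dagger\widehat y$.
3. *Policy update.* Set $\theta_{k+1}=\theta_k+\alpha\,\omega_k/\|\omega_k\|$, with no move if $\omega_k=0$.

We count operations in exact real arithmetic. A simulator step, a draw from the policy, and an evaluation of $\phi,\psi_\theta,\sigma$ or $\sigma'$ each have unit cost.

## 4 COMPLEXITY OF THE PROPOSED ALGORITHM

Let $\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}$.

**Assumption 2.** For each $\theta\in\Theta_0$, some $Q_*\in\mathcal F_R$ satisfies $\|Q^{\pi_\theta}-Q_*\|_\theta^2\le\epsilon_{\rm app}$.

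**Assumption 3.** The score is bounded in norm by $G_1$ and is $G_2$-Lipschitz in $\theta$.

**Assumption 4.** There are $\mu,G_3>0$ and $\epsilon_{\rm pol}\ge0$ such that, for each $\theta\in\Theta_0$,

$$F(\theta)\succeq\mu I\qquad\text{and}\qquad\Gamma(\theta)\le\epsilon_{\rm pol}+G_3\|\nabla J(\theta)\|.$$

**Comments on Assumption 2:** By Cauchy–Schwarz, $\mathcal F_R$ contains the radius-$R$ linearized class of (2) at every width. It also contains the radius-$R$ ball of the infinite-width tangent kernel. Thus $\epsilon_{\rm app}$ hides no finite-width error. The class further contains every network $\sum_ic_i(\sigma(v_i^\top x)-\sigma(0))$ with $v_i\in\Omega$ and $B\sum_i|c_i|\le R$, whatever its size.

**Comments on Assumptions 3–4:** These follow from Assumptions 5–7 of Ganesh et al. [2025] by the performance difference lemma, with $\epsilon_{\rm pol}=\mathcal O(\sqrt{\epsilon_{\rm bias}})$; see also Fatkhullin et al. [2023]. The restriction to $\Theta_0$ matters. The bounded function $J$ has a minimizing sequence along which its gradient tends to zero. If the inequality for $\Gamma$ held on all of $\mathbb R^d$, every policy in the class would therefore be $\epsilon_{\rm pol}$-optimal already. Appendix D.2 gives nontrivial instances with $\epsilon_{\rm pol}=\epsilon_{\rm app}=0$.

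Below, $C$ and $c$ denote sufficiently large and sufficiently small positive constants, which may change between occurrences. They depend only on $\sigma,B,n,\gamma,G_1,G_2,G_3,\mu$. Taking traces shows that $d\le G_1^2/\mu$.

**Theorem 1.** *Let Assumptions 1–4 hold. Let $\epsilon,\delta\in(0,1/2)$ satisfy*

$$C(\epsilon_{\rm pol}+\sqrt{\epsilon_{\rm app}})\le\epsilon\le\Gamma(\theta_0),$$

*and put $q=\lceil C\log(R/(\epsilon\delta))\rceil$. There are parameters*

$$K=\mathcal O(q^3),\quad M=\mathcal O(q),\quad N=\mathcal O\Big(\frac{R^2q^{3n+1}}{\epsilon^2}\Big),\quad H=\mathcal O\Big(\frac{R^2q^{2n}}{\epsilon^2}\Big),\quad\alpha=\Theta(q^{-2}),\quad\beta=\Theta(1)$$

*such that the following holds for every even width $m\ge CR^2q^{4n+6}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$J^*-J(\theta_K)\le\epsilon\qquad\text{and}\qquad\max_{k<K}\|Q(\cdot;\zeta_H^k)-Q^{\pi_{\theta_k}}\|_{\theta_k}\le\epsilon.$$

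*It uses $\mathcal O(R^2q^{3n+5}\epsilon^{-2})$ environment steps, and each critic trains on $\mathcal O(q^{2n})$ transitions. At the smallest permitted width, it uses $R^4q^{\mathcal O(n)}\epsilon^{-2}$ operations and stores $R^2q^{\mathcal O(n)}$ numbers.*

For fixed $R$ and $\delta$, the width therefore limits the attainable accuracy only at the level $\exp(-c\,m^{1/(4n+6)})$, in place of $m^{-1/4}$.

## 5 PROOF OUTLINE

We treat the policy update, the NPG estimate and the critic in turn. Lemmas 2, 4 and 5 concern one epoch at a fixed $\theta\in\Theta_0$ with independent ideal transitions. Appendix C transfers them to the Markov chain.

### 5.1 POLICY UPDATE ANALYSIS

**Lemma 1 (The gap bounds the curvature).** *Let $\epsilon\in(0,1/2)$ and $q\ge C\log(1/\epsilon)$. Under Assumption 3, for all $\theta$ and all $\|u\|\le c/q$,*

$$\|\nabla J(\theta)\|\le Cq(\Gamma(\theta)+\epsilon),\qquad |J(\theta+u)-J(\theta)-\langle\nabla J(\theta),u\rangle|\le Cq^2\|u\|^2(\Gamma(\theta)+\epsilon).$$

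An accurate normalized step of length $c/q^2$ thus removes a fraction of order $q^{-2}$ of the gap. Only $\mathcal O(q^3)$ epochs are needed, so each can use $\tilde{\mathcal O}(\epsilon^{-2})$ samples.

### 5.2 NPG ANALYSIS

**Lemma 2 (Error of the NPG estimate).** *Let $S\ge1$ and $0<\epsilon_c\le\mu/2$. Suppose the critic satisfies $\|Q-Q^{\pi_\theta}\|_\theta\le C\epsilon_c$ and $\|Q\|_\infty\le CS$. If $N\ge CS^2q/\epsilon_c^2$, then $\|\omega_k-\omega^*_\theta\|\le C\epsilon_c$ with probability at least $1-e^{-q}$.*

### 5.3 CRITIC ANALYSIS

Write $D_\zeta u=\langle\nabla_\zeta Q(\cdot;\zeta),u\rangle$. Put $h=1/(16q^2)$, let $\Omega^+$ be the ball of radius $B+h$, and define the convex set

$$Z=\{\zeta:\max_j\|w_j-w_j^0\|\le h\}.$$

Let $\eta_q=Ce^{-cq}$ be the polynomial approximation error specified in Appendix A.

**Lemma 3 (The tangent spaces nearly coincide).** *There is $\Lambda=Cq^n\ge1$ with the following property. Set $\kappa=\Lambda q^2/\sqrt m$ and $\eta=2\Lambda q^2\eta_q$. If $m\ge Cq^{2n+1}$, then with probability at least $1-e^{-q}$ over $\zeta_0$, the following hold for all $\zeta,\zeta',\zeta''\in Z$.*

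*(a) If $f$ has the form (3) for a measure on $\Omega^+$ of total variation $V$, then some $v$ satisfies $\|v\|\le\Lambda V$ and $\|f-D_\zeta v\|_\infty\le\eta V$.*

*(b) For every $u$, some $v$ satisfies*

$$\|v\|\le\kappa\|\zeta'-\zeta''\|\|u\|,\qquad\|(D_{\zeta'}-D_{\zeta''})u-D_\zeta v\|_\infty\le\eta\|\zeta'-\zeta''\|\|u\|.$$

Let $\|f\|_*$ be the infimum of the total variation over representations (3) with measures on $2\Omega$. Then $\|f\|_\infty\le L_1\|f\|_*$, and $\|D_\zeta u\|_*\le\|u\|$ for $\zeta\in Z$. Define

$$\|f\|_\lambda^2=\|f\|_\theta^2+\lambda\|f\|_*^2,\qquad c_\gamma=(1-\sqrt\gamma)/2.$$

**Lemma 4 (Accuracy of the buffer).** *Let $\lambda\in(0,1]$, $N\ge Cq^{n+1}/\lambda$ and $\eta_q\le c\lambda$. With probability at least $1-e^{-q}$, for all $f_1,f_2$ of finite $\|\cdot\|_*$ norm and $\iota\in\{0,1\}$,*

$$\Big|(\widehat{\mathbb E}-\mathbb E)\big[(f_1(x)-\iota r-\gamma f_1(x'))f_2(x)\big]\Big|\le c_\gamma\sqrt\lambda\,(\|f_1\|_*+\iota)\|f_2\|_\lambda.$$

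**Lemma 5 (TD with a narrow critic).** *Let $\epsilon_c\in(0,1/2)$ with $\epsilon_{\rm app}\le\epsilon_c^2$, and put $S=\Lambda R$. Suppose*

$$q\ge C\log\frac R{\epsilon_c},\quad m\ge CR^2q^{4n+6},\quad N\ge\frac{CS^2q^{n+1}}{\epsilon_c^2},\quad\beta=\frac{c_\gamma}{128L_1^2},\quad H=\Big\lfloor\frac{S^2}{\beta\epsilon_c^2}\Big\rfloor.$$

*On the event of Lemma 3, with probability at least $1-e^{-q}$,*

$$\|Q(\cdot;\zeta_H)-Q^{\pi_\theta}\|_\theta\le C\epsilon_c,\qquad\|Q(\cdot;\zeta_H)\|_\infty\le CS.$$

## 6 LOWER BOUNDS

Under Assumptions 1–4, every algorithm needs $\Omega(\epsilon^{-2})$ environment steps in the worst case (Appendix D.2). The sample and time bounds of Theorem 1 are thus optimal in $\epsilon$ up to logarithms.

The next result concerns the critic accuracy in Theorem 1. It applies to any training method.

**Theorem 2.** *Fix $A\ge1$, and initialize the network (2) independently of the rewards. Suppose that, for every MDP and policy with $Q^\pi\in\mathcal F_1$, with probability at least $1/2$ some $\zeta$ with $\|\zeta-\zeta_0\|\le\epsilon^{-A}$ has $L^2$ error at most $\epsilon$ under the policy's occupancy. Then, for small $\epsilon$ and a constant $c$ that also depends on $A$:*

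*(a) For Sigmoid and GeLU,*
$$m\ge c\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^n.$$

*(b) For ELU and $n\ge2$,*
$$m\ge\frac{c\,\epsilon^{-1/2}}{\log(1/\epsilon)}.$$

## 7 CONCLUSIONS

In fixed feature dimension, a neural actor-critic can be order-optimal in both samples and time. Its critic needs width $\log^{\Theta(n)}(1/\epsilon)$ for Sigmoid and GeLU, and it can be trained on a polylogarithmic number of weighted transitions.

Our proof uses one hidden layer, bounded initial weights and batch updates on the buffer. It does not cover deeper critics or the single-sample updates of NAC-DD. We report no experiments, and we have not optimized the exponent $4n+6$.

## A NEURAL CRITIC ANALYSIS

We use two classical facts.

**Polynomial approximation.** The Chebyshev coefficients of a function analytic on a compact interval decay geometrically [Trefethen, 2013, Chapter 8]. Hence there are polynomials $p_q$ of degree at most $q$ with $|\sigma'-p_q|\le Ce^{-cq}$ on a fixed complex neighborhood of $[-2B,2B]$. By Cauchy's estimate, we can choose $\eta_q=Ce^{-cq}$ to bound both this error and $|\sigma''-p_q'|$ on the interval.

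**Markov's inequality on a ball** [Kellogg, 1928]. If a polynomial of degree at most $q$ is bounded by $1$ on a Euclidean ball of radius at least $1$, then its gradient has norm at most $q^2$ there.

### A.1 PROOF OF LEMMA 3

Take an $h$-net of $\Omega$ with at most $(3B/h)^n$ points. The $h$-ball around each net point has initialization probability at least $cq^{-2n}$. By Chernoff's inequality and a union bound, with probability at least $1-e^{-q}$ each such ball contains at least $cq^{-2n}m$ initial weights. Assume this event, and fix $\zeta\in Z$.

Let $p$ be a polynomial in $w$ of degree at most $q$, and let $w^*$ maximize $|p|$ on $\Omega^+$. Some net point is within $2h$ of $w^*$. Therefore at least $cq^{-2n}m$ of the current weights are within $4h$ of $w^*$. Markov's inequality gives $|p(w_j)|\ge\frac34|p(w^*)|$ at each of them. Consequently,

$$\sup_{\Omega^+}|p|\le\Lambda\Big(\frac1m\sum_jp(w_j)^2\Big)^{1/2},\qquad\Lambda=Cq^n.$$

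By the Riesz representation theorem, any linear functional on these polynomials with $|\ell(p)|\le V\sup_{\Omega^+}|p|$ can be written as

$$\ell(p)=m^{-1/2}\sum_jc_j\,p(w_j),\qquad\|(c_j)\|_2\le\Lambda V. \tag{5}$$

We choose the coefficients of least norm, which depend linearly on $\ell$. Note that $m^{-1/2}\sum_j|c_j|\le\Lambda V$.

For (a), first let $f(x)=\sigma'(w^\top x)e^\top x$ with $w\in\Omega^+$ and $\|e\|=1$. Apply (5) to evaluation at $w$, and set $v_j=b_jc_je$. Then $\|v\|\le\Lambda$. The identity $f=D_\zeta v$ would be exact with $p_q$ in place of $\sigma'$, so its error is at most $(1+\Lambda)\eta_q\le\eta$. Integrating over the measure proves (a).

For (b), put $d_i=\|w_i'-w_i''\|$ and write

$$(D_{\zeta'}-D_{\zeta''})u=m^{-1/2}\sum_ib_if_i,\qquad f_i(x)=[\sigma'(w_i'^\top x)-\sigma'(w_i''^\top x)]\,u_i^\top x.$$

The functional $p\mapsto p(w_i')-p(w_i'')$ has norm at most $q^2d_i$. The same construction gives $v^{(i)}$ with

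$$\|v^{(i)}\|\le\Lambda q^2d_i\|u_i\|,\qquad\|f_i-D_\zeta v^{(i)}\|_\infty\le(1+\Lambda q^2)\eta_qd_i\|u_i\|.$$

The second bound uses $|\sigma''-p_q'|\le\eta_q$. Take $v=m^{-1/2}\sum_ib_iv^{(i)}$ and use $\sum_id_i\|u_i\|\le\|\zeta'-\zeta''\|\|u\|$. This $v$ depends continuously on $\zeta'$ and $\zeta''$. ∎

### A.2 PROOF OF LEMMA 4

Each $f$ with $\|f\|_*\le1$ is uniformly within $2\eta_q$ of a polynomial in $x$ of degree at most $q+1$. These polynomials lie in a bounded subset of a space of dimension at most $(q+2)^n$. By a volume argument, the unit ball of $\|\cdot\|_*$ has a $C\eta_q$-net in the uniform norm whose log-cardinality is at most $Cq^{n+1}$.

For $f_1,f_2$ in this net, the variables $(f_1(x)-\gamma f_1(x'))f_2(x)$ and $rf_2(x)$ are bounded by $C$. Their second moments are at most $C\|f_2\|_\theta^2$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-q}$, all their $N$-sample averages deviate from their means by at most

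$$C\Big(\|f_2\|_\theta\sqrt{q^{n+1}/N}+q^{n+1}/N\Big).$$

Passing from the net to the whole unit ball adds $C\eta_q$. Passing from the sample average to $\widehat{\mathbb E}$ adds another $C\eta_q$, because the two averages agree once $f_1,f_2$ are replaced by their polynomial approximants.

When $\|f_2\|_*=1$, the hypotheses make the total at most

$$\frac{c_\gamma}{\sqrt2}\sqrt\lambda\,(\|f_2\|_\theta+\sqrt\lambda)\le c_\gamma\sqrt\lambda\,\|f_2\|_\lambda.$$

Homogeneity and the triangle inequality finish the proof. ∎

### A.3 PROOF OF LEMMA 5

Set $\lambda=1/(\beta H)$ and $\tau_t=1+\beta t$. Then $\epsilon_c^2\le S^2\lambda\le2\epsilon_c^2$, and

$$\sum_{t<H}\beta/\tau_t\le1+\log(1+1/\lambda)\le Cq. \tag{6}$$

For any prescribed constant $c_*>0$, large enough constants in the conditions on $m$ and $q$ ensure that

$$\kappa Sq\le c_*,\qquad\eta Sq\le c_*\lambda. \tag{7}$$

We work on the event of Lemma 4. The rest of the argument is deterministic.

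**Step 1: the TD form.** Define

$$\mathsf T(f_1,f_2)=\widehat{\mathbb E}[(f_1(x)-\gamma f_1(x'))f_2(x)],\qquad\Delta_*=Q_*(x)-r-\gamma Q_*(x').$$

By (1), the population version of $\mathsf T$ is at least $2c_\gamma\|f\|_\theta^2$ on the diagonal, and is bounded in absolute value by $2\|f_1\|_\theta\|f_2\|_\theta$. The Bellman equation for $Q^{\pi_\theta}$ gives $|\mathbb E[\Delta_*f]|\le2\sqrt{\epsilon_{\rm app}}\|f\|_\theta$. Lemma 4 therefore yields

$$\mathsf T(f,f)\ge c_\gamma\|f\|_\lambda^2-\lambda\|f\|_*^2,\qquad|\mathsf T(f_1,f_2)|\le3\|f_1\|_\lambda\|f_2\|_\lambda,\qquad|\widehat{\mathbb E}[\Delta_*f]|\le3S\sqrt\lambda\|f\|_\lambda. \tag{8}$$

Write $Q_t=Q(\cdot;\zeta_t)$, $D_t=D_{\zeta_t}$ and $\xi_t(f)=\widehat{\mathbb E}[\Delta_tf(x)]$. Then $\langle g_t,u\rangle=\xi_t(D_tu)$. For $\zeta_t\in Z$, we also have $\|D_tu\|_\lambda\le\sqrt2L_1\|u\|$.

**Step 2: the invariant.** We construct vectors $y_t$ and functions $\chi_t$ such that

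$$Q_t-Q_*=D_ty_t+\chi_t,$$

and we track the potential

$$\Phi_t=S^2+\|y_t\|^2+(c_\gamma/8)^2\tau_t^2\|g_t\|^2.$$

We prove by induction that, for $t\le H$ and a constant $C_2$ chosen in Step 5,

$$\zeta_t\in Z,\qquad\sqrt{\Phi_t}\le C_2S,\qquad\|\chi_t\|_\infty\le S\lambda/(2L_1). \tag{9}$$

Since $Q_0=0$, Lemma 3(a) provides $\|y_0\|\le S$ and $\|\chi_0\|_\infty\le\eta R$. Also $\|g_0\|\le L_1$, so $\sqrt{\Phi_0}\le2L_1S$. With (7), this gives the base case.

Assume (9) up to time $t$. The constants $C$ below do not depend on $C_2$. The definitions give

$$\|g_t\|\le C\sqrt{\Phi_t}/\tau_t,\qquad\|Q_t\|_\infty+\max|\Delta_t|\le C\sqrt{\Phi_t}. \tag{10}$$

**Step 3: one step with the tangent map frozen.** Put $e_t=D_ty_t$, $f_t=D_tg_t$ and $U_t=\|e_t\|_\lambda+S\sqrt\lambda$. We have

$$\xi_t(f)=\mathsf T(e_t,f)+\widehat{\mathbb E}[\Delta_*f]+\mathsf T(\chi_t,f).$$

The last term is at most $2L_1\|\chi_t\|_\infty\|f\|_*\le S\sqrt\lambda\|f\|_\lambda$ in absolute value. By (8) and Young's inequality,

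$$|\xi_t(f)|\le4U_t\|f\|_\lambda,\qquad\langle g_t,y_t\rangle=\xi_t(e_t)\ge\frac{c_\gamma}4U_t^2-C\lambda\Phi_t. \tag{11}$$

The first inequality implies

$$\|g_t\|^2\le32L_1^2U_t^2,\qquad\|g_t\|^2=\xi_t(f_t)\le4U_t\|f_t\|_\lambda. \tag{12}$$

With our choice of $\beta$, (11) and (12) give

$$\|y_t-\beta g_t\|^2\le\|y_t\|^2-\frac{\beta c_\gamma}4U_t^2+C\beta\lambda\Phi_t. \tag{13}$$

Define the matrix $A_t$ by $\langle A_tv,u\rangle=\mathsf T(D_tv,D_tu)$. By (8), we have $\|A_tg_t\|^2\le18L_1^2\|f_t\|_\lambda^2$, and hence

$$\|g_t-\beta A_tg_t\|^2\le(1+2\beta\lambda)\|g_t\|^2-\beta c_\gamma\|f_t\|_\lambda^2.$$

Multiply by $\tau_{t+1}^2$. Using $\tau_{t+1}^2-\tau_t^2\le2\beta\tau_{t+1}$, $\tau_{t+1}\le2\tau_t$ and the second part of (12), we obtain

$$\begin{aligned}\tau_{t+1}^2\|g_t-\beta A_tg_t\|^2&\le(1+8\beta\lambda)\tau_t^2\|g_t\|^2+\beta\big(8U_t\tau_{t+1}\|f_t\|_\lambda-c_\gamma\tau_{t+1}^2\|f_t\|_\lambda^2\big)\\&\le(1+8\beta\lambda)\tau_t^2\|g_t\|^2+\frac{16\beta}{c_\gamma}U_t^2.\end{aligned}$$

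After multiplication by $(c_\gamma/8)^2$, the last term cancels the negative term of (13). Thus

$$S^2+\|y_t-\beta g_t\|^2+(c_\gamma/8)^2\tau_{t+1}^2\|g_t-\beta A_tg_t\|^2\le(1+C\beta\lambda)\Phi_t. \tag{14}$$

**Step 4: motion of the tangent map.** Let $t<H$. We first check that $\zeta_{t+1}\in Z$. For a unit vector $e$, the $j$th block of $g_t$ satisfies

$$\langle g_{t,j},e\rangle=m^{-1/2}b_j\,\xi_t\big(\sigma'(w_j^\top x)e^\top x\big).$$

Lemma 3(a) gives $\|g_{t,j}\|\le m^{-1/2}(\Lambda\|g_t\|+\eta\max|\Delta_t|)$, and the same holds at earlier times. By (6), (7) and (10), the total movement of neuron $j$ through time $t+1$ is at most

$$CC_2m^{-1/2}(\Lambda Sq+\eta S/\lambda)\le CC_2\kappa Sq/q^2\le h,$$

provided $c_*$ is small enough. So $\zeta_{t+1}\in Z$, and the segment from $\zeta_t$ to $\zeta_{t+1}$ lies in $Z$.

The fundamental theorem of calculus gives

$$Q_{t+1}-Q_*=D_{t+1}(y_t-\beta g_t)+(D_t-D_{t+1})y_t-\beta\int_0^1(D_{\zeta_t-s\beta g_t}-D_{t+1})g_t\,ds+\chi_t.$$

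Apply Lemma 3(b), with base point $\zeta_{t+1}$, to the second and third terms. This defines $y_{t+1}$ and $\chi_{t+1}$ with

$$\|y_{t+1}-(y_t-\beta g_t)\|\le\kappa\beta\|g_t\|(\|y_t\|+\beta\|g_t\|)\le\frac{C\kappa\beta\Phi_t}{\tau_t},\qquad\|\chi_{t+1}-\chi_t\|_\infty\le\frac{C\eta\beta\Phi_t}{\tau_t}. \tag{15}$$

Next, $\xi_{t+1}=\xi_t+\mathsf T(Q_{t+1}-Q_t,\cdot)$. For a unit vector $u$, it follows that

$$\begin{aligned}\langle g_{t+1}-g_t+\beta A_tg_t,u\rangle={}&\xi_t((D_{t+1}-D_t)u)+\mathsf T(Q_{t+1}-Q_t+\beta D_tg_t,\,D_{t+1}u)\\&-\beta\,\mathsf T(D_tg_t,\,(D_{t+1}-D_t)u).\end{aligned}$$

Lemma 3(b), with base point $\zeta_t$, bounds the first term by $\beta\|g_t\|(\kappa\|g_t\|+\eta\max|\Delta_t|)$. A direct Hessian bound would involve the TD error here, which does not decay. Lemma 3 replaces it by the semi-gradient, which does.

For the other two terms, use $\|\nabla_\zeta^2Q\|\le Cm^{-1/2}\le C\kappa$ on $Z$, together with $|\mathsf T(f_1,f_2)|\le2\|f_1\|_\infty\|f_2\|_\infty$. Each is at most $C\kappa\beta^2\|g_t\|^2$. By (10),

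$$\tau_{t+1}\|g_{t+1}-(g_t-\beta A_tg_t)\|\le C\beta(\kappa/\tau_t+\eta)\Phi_t. \tag{16}$$

**Step 5: closing the induction.** The quantity $\sqrt{\Phi_{t+1}}$ is a Euclidean norm. By (14)–(16) and the triangle inequality,

$$\sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t}\,\Big[1+C_1\beta\big(\lambda+(\kappa/\tau_t+\eta)\sqrt{\Phi_t}\big)\Big],$$

where $C_1$ does not depend on $C_2$. Set $C_2=2L_1e^{C_1+1}$. Iterating, and using (6), (7) and $\beta H\lambda=1$, we get

$$\sqrt{\Phi_{t+1}}\le2L_1S\exp(C_1+CC_2c_*)\le C_2S$$

for small $c_*$. Summing (15) similarly gives

$$\|\chi_{t+1}\|_\infty\le\eta R+CC_2^2\eta S^2q\le S\lambda/(2L_1).$$

This proves (9).

Finally, (10) and (11) at time $H$ yield

$$U_H^2\le C(\|g_H\|\|y_H\|+\lambda\Phi_H)\le C\Phi_H(1/\tau_H+\lambda)\le CC_2^2S^2\lambda.$$

The first claim follows from $\|Q_H-Q^{\pi_\theta}\|_\theta\le U_H+\|\chi_H\|_\infty+\sqrt{\epsilon_{\rm app}}$. The second follows from (9) and (10). ∎

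## B PROOF OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Let $\ell_t=V^*(s_t)-Q^*(s_t,a_t)\in[0,(1-\gamma)^{-1}]$. Along a trajectory of the original MDP, telescoping gives

$$\Gamma(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta[\ell_t].$$

Define

$$X_t=\sum_{i\le t}\log\frac{\pi_{\theta+u}(a_i|s_i)}{\pi_\theta(a_i|s_i)},\qquad Y_t=\sum_{i\le t}\psi_\theta(s_i,a_i).$$

Assumption 3 gives $|X_t|\le(t+1)G_1\|u\|$ and $|X_t-\langle Y_t,u\rangle|\le(t+1)G_2\|u\|^2/2$. Change measure and use $|e^X-1-X|\le X^2e^{|X|}/2$ to get

$$\Big|\Gamma(\theta+u)-\Gamma(\theta)-\sum_t\gamma^t\mathbb E_\theta[\ell_t\langle Y_t,u\rangle]\Big|\le C\|u\|^2\sum_t\gamma^t(t+1)^2e^{(t+1)G_1\|u\|}\,\mathbb E_\theta[\ell_t].$$

Choose $c$ so that $qG_1\|u\|\le1$ and $\gamma e^{G_1\|u\|}\le\sqrt\gamma$. Since $\ell_t\ge0$, the terms with $t<q$ in the last sum total at most $eq^2\Gamma(\theta)$. The remaining terms total at most $Ce^{-cq}\le\epsilon$.

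This identifies $\nabla\Gamma=\sum_t\gamma^t\mathbb E_\theta[\ell_tY_t]$ and proves the second inequality. Splitting this gradient series at $q$ proves the first. ∎

**Proof of Lemma 2.** The NPG samples are independent of the critic, and $d\le C$. By Hoeffding's inequality applied to each coordinate, with probability at least $1-e^{-q}$,

$$\|\widehat F-F\|\le\epsilon_c,\qquad\|\widehat y-\mathbb E_{\nu_\theta}[Q\psi_\theta]\|\le\epsilon_c.$$

Then $\widehat F\succeq(\mu/2)I$ and $\|\widehat y-F\omega_\theta^*\|\le\epsilon_c+G_1\|Q-Q^{\pi_\theta}\|_\theta$. Since $\|\omega^*_\theta\|\le G_1/(\mu(1-\gamma))$,

$$\|\omega_k-\omega_\theta^*\|\le\frac2\mu\big(\|\widehat y-F\omega_\theta^*\|+\|F-\widehat F\|\|\omega_\theta^*\|\big)\le C\epsilon_c.\qquad∎$$

## C PROOF OF THEOREM 1

Take $\epsilon_c=c\epsilon$, choose $\beta,H,N$ as in Lemma 5, and put $\alpha=c/q^2$ and $K=\lceil Cq^3\rceil$. The lower bound on $\epsilon$ ensures $\epsilon_{\rm app}\le\epsilon_c^2$ and $\epsilon_{\rm pol}\le\epsilon/4$.

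Given the history before its block, each recorded transition is within $\gamma^M$ of an ideal one in total variation. Successive maximal couplings therefore make the run agree with a run on ideal transitions, except with probability $2KN\gamma^M$. This is at most $e^{-q}$ for $M=\lceil Cq\rceil$.

In the ideal run, apply Lemma 3 once. Apply Lemmas 5 and 2 conditionally in each epoch with $\theta_k\in\Theta_0$. The total failure probability is at most $(2K+2)e^{-q}\le\delta$. Outside this event, consider an epoch with $\theta_k\in\Theta_0$, and write $\Gamma_k=\Gamma(\theta_k)$.

*Case $\Gamma_k\ge\epsilon/2$.* Assumption 4 gives $\|\nabla J(\theta_k)\|\ge\Gamma_k/(2G_3)$. Hence

$$\|\omega^*_{\theta_k}\|\ge\frac{(1-\gamma)\epsilon}{4G_1^2G_3}.$$

The cosine of the angle between $\nabla J(\theta_k)$ and $\omega^*_{\theta_k}$ is at least $c_1=\mu/G_1^2$. For small enough $\epsilon_c/\epsilon$, Lemma 2 gives $\|\omega_k-\omega^*_{\theta_k}\|\le c_1\|\omega^*_{\theta_k}\|/4$. The two normalized directions then differ by at most $c_1/2$, so

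$$\Big\langle\nabla J(\theta_k),\frac{\omega_k}{\|\omega_k\|}\Big\rangle\ge\frac{c_1\Gamma_k}{4G_3}.$$

Lemma 1 now yields

$$\Gamma_{k+1}\le\Big(1-\frac{\alpha c_1}{4G_3}+Cq^2\alpha^2\Big)\Gamma_k\le\Big(1-\frac{\alpha c_1}{8G_3}\Big)\Gamma_k.$$

*Case $\Gamma_k<\epsilon/2$.* Whatever the direction of the step, Lemma 1 gives $\Gamma_{k+1}\le\Gamma_k+C(q\alpha+q^2\alpha^2)\epsilon\le\epsilon$.

Since $\epsilon\le\Gamma_0$, every iterate stays in $\Theta_0$ by induction. Since $\Gamma_0\le(1-\gamma)^{-1}$, the gap falls to $\epsilon$ within $K$ epochs and never exceeds $\epsilon$ afterwards. Lemma 5 gives the critic bound when $\epsilon_c/\epsilon$ is small enough.

The run takes $2KN(M+1)$ environment steps. In each epoch, the buffer costs $\mathcal O(NN_0^3)$ operations by Gaussian elimination, TD costs $\mathcal O(HN_0m)$, and the NPG phase costs $\mathcal O(Nm)$. The memory is $\mathcal O(N_0^2+m)$. Substituting the parameters gives the stated bounds. ∎

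## D PROOF OF THE LOWER BOUNDS

### D.1 PROOF OF THEOREM 2

Any $f\in\mathcal F_1$ with values in $[0,1]$ on the state space is an action-value function. To see this, use one action, self-loops and reward $(1-\gamma)f$. The occupancy is then $\rho$.

Suppose that $\mathcal N$ such functions are $4\epsilon$-separated in $L^2(\rho)$. By averaging, one initialization succeeds for at least half of them. All three activations are $2$-Lipschitz, so the corresponding parameters are $\epsilon$-separated. They lie in a ball of radius $\epsilon^{-A}$ in $\mathbb R^{mn}$. Comparing volumes gives

$$\log\mathcal N\le Cm\log(1/\epsilon). \tag{17}$$

**(a)** Let $\rho$ be uniform on $[1/(2\sqrt n),1/\sqrt n]^n$, with $\phi$ the identity. Put

$$I=\Big\lfloor\frac{c\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\rfloor,$$

and choose $q=\lceil C\log(1/\epsilon)\rceil$ so that $\eta_q\le\epsilon$.

We have $|\sigma^{(i)}(0)|\ge4^{-i}$ for all odd $i$ for Sigmoid, and for all even $i\ge2$ for GeLU. Let $\mathcal I$ be the set of monomials whose degree is such an $i\le I$. Then $|\mathcal I|\ge cI^n$. For these degrees, Cauchy's estimate gives

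$$|p_q^{(i-1)}(0)-\sigma^{(i)}(0)|\le i!\,C^i\eta_q\le4^{-i}/2.$$

Write a monomial of $\mathcal I$ as $x_l\,x^{\mathbf k}$ with $|\mathbf k|=i-1$. By repeated use of Markov's inequality, the functional $p\mapsto\partial^{\mathbf k}p(0)$ has norm at most $q^{2I}$ on degree-$q$ polynomials over $\Omega$. By Hahn–Banach, it is integration against a signed measure of at most that mass. Applied to $w\mapsto p_q(w^\top x)$, it returns $p_q^{(i-1)}(0)x^{\mathbf k}$. Thus each monomial of $\mathcal I$, divided by $W=2(4q^2)^I$, is uniformly within $\epsilon$ of $\mathcal F_1$.

By convexity, the same holds for every combination of these monomials with coefficients in $[1/(2W|\mathcal I|),\,1/(W|\mathcal I|)]$. On the cube, such a combination lies between $(2\sqrt n)^{-I}/(2W)$ and $1/W$. For small $c$ and $\epsilon$, its approximant in $\mathcal F_1$ therefore takes values in $[0,1]$.

Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $I$ are at most $C^I$ times its $L^2(\rho)$ norm. A coefficient grid of spacing $6\epsilon C^I$ thus gives $4\epsilon$-separated members of $\mathcal F_1$. For small $c$, we have $W|\mathcal I|C^I\le\epsilon^{-1/4}$, so the grid has at least $\epsilon^{-1/2}$ points per coordinate. Hence $\log\mathcal N\ge cI^n\log(1/\epsilon)$, and (17) proves (a).

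**(b)** Let the state $t$ be uniform on $[0,1]$, with features $(t,1,0,\dots,0)/\sqrt2$. For $s\in[0,1]$, the function

$$f_s(t)=\sigma'((t-s)/2)=\min\{1,e^{(t-s)/2}\}$$

belongs to $\mathcal F_{\sqrt2}$. For an integer $I\ge8$, put $u=1/(2I)$ and

$$\varphi_s=(1+e^{u/2})f_s-f_{s-u}-e^{u/2}f_{s+u}\in\mathcal F_7.$$

This function vanishes outside $[s-u,s+u]$. It equals $e^{(t-s+u)/2}-1$ on the left half of that interval and $e^{u/2}-e^{(t-s)/2}$ on the right half. So $0\le\varphi_s\le1$ and $\|\varphi_s\|_{L^2}^2\ge u^3/12$.

For $v\in\{0,1\}^I$, the function $(7I)^{-1}\sum_iv_i\varphi_{(2i-1)u}$ belongs to $\mathcal F_1$. By the Varshamov–Gilbert bound, at least $2^{I/8}$ patterns have pairwise Hamming distance at least $I/8$. The corresponding functions are $cI^{-2}$-separated. Take $I$ to be a small multiple of $\epsilon^{-1/2}$ and apply (17). ∎

### D.2 THE SAMPLE LOWER BOUND

This is a standard two-point argument. Actions are real. In every state, $\pi_\theta$ is the logistic distribution centered at $\theta$. Its score is $\tanh((a-\theta)/2)$, so $G_1=1$, $G_2=1/2$ and $F=1/3$. Take $\theta_0=0$.

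The initial state $s_0$ pays nothing. With probability $\frac12+u\,\mathrm{sgn}(a)$ it leads to an absorbing state of reward $1$. Otherwise it leads to an absorbing state of reward $0$. Set $u=\pm2\epsilon(1-\gamma)/\gamma$, with $\epsilon$ small enough that $|u|\le1/4$. With $\tau=\mathrm{sgn}(u)\tanh(\theta/2)$,

$$\Gamma(\theta)=2\epsilon(1-\tau),\qquad|\nabla J(\theta)|=\epsilon(1-\tau^2).$$

On $\Theta_0=\{\tau\ge0\}$, Assumption 4 holds with $G_3=2$ and $\epsilon_{\rm pol}=0$.

Give $s_0$ the features $(\gamma/4,\mathrm{sgn}(a)/2)$. Give the rewarding state $(1/2,0)$ and the other state $(0,0)$. Then

$$Q^{\pi_\theta}(x)=\frac{2(x_1+\gamma ux_2)}{1-\gamma}.$$

If $\sigma'(0)\ne0$, as for Sigmoid and GeLU, Assumption 2 holds with constant $R$ and $\epsilon_{\rm app}=0$.

An $\epsilon$-optimal policy reveals the sign of $u$. Each environment step contributes $\mathcal O(u^2)$ to the Kullback–Leibler divergence between the two instances. By Pinsker's inequality, success with probability $3/4$ on both requires $\Omega(\epsilon^{-2})$ steps. ∎
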